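# On the Generalization Bound for Transductive Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Shen and Pan (2007) gave an exponential bound on the generalization error of a tuned transductive support vector machine (TSVM). Their argument rests on a deviation inequality under bracketing entropy, whose known proofs use chaining with adaptive truncation. This article gives a short, self-contained proof without that device. Along nested brackets every link of the chain has the same sign, so an elementary Chernoff bound suffices. The proof treats TSVM and SVM together, gives explicit constants, and allows arbitrary constants in the complexity assumption. That assumption is used as printed when the variance exponent $\beta$ is at most one. For $\beta>1$ we show that its printed form is insufficient, and we prove the bound with a corrected exponent.

## 1 Introduction

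A classifier must often be trained from a few labeled inputs and many unlabeled ones. TSVM (Vapnik, 1998; Joachims, 1999) does so by asking for a large margin on both samples. Wang, Shen and Pan (2007), hereafter WSP, bounded its generalization error after tuning. That bound, their Theorem 1, supports their conclusion that tuned TSVM is asymptotically no worse than SVM.

The difficulty of the theorem lies in Lemma 1 of WSP, whose proof is omitted with a reference to Theorem 3 of Shen and Wong (1994). An $L_2$ bracket controls the variance of a link in a chain but not its range, whereas the usual Bernstein inequality needs both. The standard remedy is the adaptive truncation of Bass (1985) and Ossiander (1987); see also Pollard (2002). One chooses a cutoff for every scale and partitions the sample space by the first scale at which a bracket exceeds its cutoff. One then bounds a remainder and a bias at each scale, and optimizes the cutoffs. The most streamlined treatment we know, van de Geer and Lederer (2013), retains these steps. Concentration inequalities do not remove them, since the expected supremum must still be bounded.

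This article removes all of these steps. Replace a function by its upper envelopes over nested brackets. The envelopes decrease, so every link is a sum of independent *nonpositive* variables. The upper tail of such a sum is sub-Gaussian in terms of second moments alone, and no other tail is needed. In addition, one peeling index replaces the two of WSP, and no brackets have to be built for the individual losses.

The ingredients are known. Nested brackets and the way we count them come from Ossiander's argument, as presented by van de Geer and Lederer (2013). The tail bound is a one-sided Bernstein inequality; for variables of one sign, see Maurer (2003). The comparison inequality and peeling follow Shen and Wong (1994) and WSP. Our contribution is to use the sign of the links in place of truncation, which we have not seen elsewhere. The proof invokes none of the cited results.

Section 2 recalls TSVM. Section 3 states the theorem and gives two examples concerning its hypotheses. Section 4 is a summary, and the appendix contains the whole proof.

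## 2 TSVM

Let $(X_i,Y_i)_{i=1}^{n_l}$ be independent copies of $(X,Y)$, with $Y\in\{-1,1\}$. Let $(X_i)_{i=n_l+1}^{n}$ be $n_u=n-n_l$ further independent copies of $X$. Fix a class $\mathcal F$ of measurable functions and a penalty $J\ge0$. For $C=(C_1,C_2)$, the estimate $\hat f_C$ minimizes

$$C_1\sum_{i\le n_l}L(Y_if(X_i))+C_2\sum_{i>n_l}U(f(X_i))+J(f) \tag{1}$$

over $\mathcal F$, where $L(z)=(1-z)_+$ and $U(z)=L(|z|)$. The choice $C_2=0$ gives SVM.

Write $e(f,g)=GE(f)-GE(g)$, where $GE(f)$ is the error probability of $\mathrm{Sign}(f)$. Let $f^*$ minimize $EL(Yf(X))$ over $\mathcal F$. As in WSP, minimizers are taken to exist, and probabilities are outer probabilities where necessary.

## 3 Statistical learning theory

### 3.1 The generalization bound

When $C_2>0$, put $\rho=n_lC_1/(n_uC_2)$ and $W(f)=\rho L(yf(x))+U(f(x))$. When $C_2=0$, put $W(f)=L(yf(x))$. Let $f_C^*$ minimize $EW(f)$ over $\mathcal F$. For a constant $T\ge2$, form $W^T$ by replacing $L$ with

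$$L^T(yz)=\min\{L(yz),\,L(yf_C^*(x))+T\}.$$

Set $d(f)=E(W^T(f)-W(f_C^*))$, which WSP denote by $e_{W^T}(f,f_C^*)$. Like WSP, we take $W^T$ to be bounded. That is, $L(Yf_C^*(X))\le\bar T$ for some constant $\bar T\ge T$.

When $C_2>0$, define

$$A(f)=\rho^2\operatorname{Var}\big(L^T(Yf(X))-L(Yf_C^*(X))\big),\qquad B(f)=\operatorname{Var}\big(U(f(X))-U(f_C^*(X))\big),$$

and $V=A+B$. Let $r$ be an upper bound over $\mathcal F$ for $(A/n_l+B/n_u)/(A+B)$, with $0/0$ read as $1/n_u$. When $C_2=0$, let $V(f)=\operatorname{Var}(W^T(f)-W(f_C^*))$. The following notation covers both cases.

| | $m$ | $\lambda$ | $r$ | $\kappa$ |
|---|---|---|---|---|
| $C_2>0$ | $n$ | $(n_uC_2)^{-1}$ | as above | $2\max(1,C_1/C_2)$ |
| $C_2=0$ | $n_l$ | $(n_lC_1)^{-1}$ | $1/n_l$ | $1$ |

In both cases $mr\ge1$. Put $b=\kappa\bar T$, $J_0=\max(J(f_C^*),1)$ and $\mathcal F(k)=\{f\in\mathcal F:J(f)\le kJ_0\}$. Let $H(v,S)$ be the logarithm of the least number of brackets $[f^l,f^u]$ of width $\|f^u-f^l\|_2\le v$ that cover $S$. The constants below are positive and may depend on $C$.

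**Assumption A.** (Conversion) For all small $u>0$, $d(f)\le u$ implies $|e(f,f_C^*)|\le a_1u^\alpha$.

**Assumption B.** (Variance) For some $0<\beta<2$ and all small $u>0$, $d(f)\le u$ implies $V(f)\le a_2u^\beta$.

Put $\gamma=\min(1,\beta)$, so that $2-\gamma=\max(1,2-\beta)$. Since $|e|\le1$ and $V\le b^2$, we may enlarge $a_1$ and $a_2$ so that both assumptions hold for all $u>0$, with $\gamma$ in place of $\beta$. We do so from now on.

**Assumption C.** (Complexity) For some $a_3,a_4,a_5,\epsilon_m>0$ and all $k\ge2$,

$$\int_{a_4R}^{(a_3mrR^\gamma)^{1/2}}H^{1/2}(v/2,\mathcal F(k))\,dv\le a_5m^{1/2}R,\qquad R=\min\big(1,\ \epsilon_m^{2/\gamma}+\lambda(k/2-1)J_0\big). \tag{2}$$

For $\beta\le1$, this is exactly Assumption C of WSP when $C_2>0$, and their Assumption C′ when $C_2=0$.

Let $\delta_m=\min(\epsilon_m,1)$ and

$$\mathcal C=\{C:\ n_uC_2\ge2\delta_n^{-2}J_0,\ \ n_lC_1\ge2\delta_{n_l}^{-2}J_0\},$$

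where the first constraint is dropped when $C_2=0$. Let $C^*$ minimize $|e(f_C^*,f^*)|$ over $\mathcal C$. All quantities in the theorem are evaluated at $C^*$.

**Theorem 1** (WSP). *Suppose that $n_l\le n_u$ and Assumptions A–C hold. There are constants $a_1',a_6>0$, depending only on $a_1,\dots,a_5,\alpha,\kappa,\bar T$, with the following property. If $C_2^*>0$, then*

$$P\Big(\inf_C|e(\hat f_C,f^*)|\ge s_n\Big)\le3.5\exp\Big(-a_6r^{-1}\big((n_uC_2^*)^{-1}J_0\big)^{\max(1,2-\beta)}\Big),$$

*where $s_n=2\max\big(a_1'\delta_n^{2\alpha},\ \inf_{C\in\mathcal C}|e(f_C^*,f^*)|\big)$. If $C_2^*=0$, then*

$$P\Big(\inf_C|e(\hat f_C,f^*)|\ge a_1'\delta_{n_l}^{2\alpha}\Big)\le3.5\exp\Big(-a_6n_l\big((n_lC_1^*)^{-1}J_0\big)^{\max(1,2-\beta)}\Big).$$

*One may take $a_6=a_5^2/a_3$ and $a_1'=\Lambda^\alpha a_1$ for any $\Lambda\ge1$ satisfying*

$$2\kappa a_4+16\kappa a_5+8\sqrt{a_2a_6\Lambda}+32ba_6<\Lambda/4,\qquad 4a_4^2\min(1,8b/\Lambda)\le a_3. \tag{3}$$

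Every large $\Lambda$ satisfies (3), and the proof bounds the error of the single estimate $\hat f_{C^*/\Lambda}$. If $a_3\ge\max(a_2,\bar T)$, $\kappa a_4\le2^{-6}$ and $\kappa a_5\le2^{-7}$, then $\Lambda=1$ is allowed, so the bounds hold for $\hat f_{C^*}$ with $a_1'=a_1$. For comparison, the lemma applied by WSP calls for the constants $2^{-6}$ and $2^{-23/2}$.

**Remark.** Three points relate this statement to the printed one.

1. *The constants.* WSP do not say how $a_6$ may depend on $C^*$. With no restriction the theorem is trivially true, because $a_6=C_2^*/J_0$ (or $C_1^*/J_0$ in the second case) makes the right side exceed one. We prove the substantive version, in which the constants do not depend on the sample sizes or the scale of $C^*$.
2. *The case $\beta>1$.* WSP print $\beta$ where (2) has $\gamma$. For $\beta>1$, the substantive version is false under the printed condition, as Example 1 shows.
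3. *The variance.* WSP write $V(f)$ as $\operatorname{Var}(W^T(f)-W(f_C^*))$, and their proof uses this quantity as $A(f)+B(f)$. Thus the two losses are evaluated at independent inputs, as they are in (1). We follow that reading. With a common input the substantive version is false, as Example 2 shows.

### 3.2 Illustrative examples

These examples justify the Remark and play no part in the proof. They test what follows from the assumptions alone, so the classes are not linear or kernel classes. In both, $Y\equiv1$, $J\equiv0$, $T=2$ and $n_l=n_u$. Neither the distribution nor the class depends on $n$.

**Example 1** (the printed condition with $1<\beta<2$). Let $X$ be uniform on $[0,1]$. For $j\ge2$, put $h_j=2^{-j}$ and divide $(h_j^2,1]$ into $N_j=2^{j^3}$ equal cells. Let $\mathcal F_j$ consist of the functions equal to $-\frac12$ on $[0,h_j^2]$ and to $\frac12\pm h_j$ on each cell, with the plus sign on at most a quarter of the cells. Let $\mathcal F=\{\frac12\}\cup\bigcup_j\mathcal F_j$.

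Here $f_C^*=f^*\equiv\frac12$ for all $C$, so any point of $\mathcal C$ can serve as $C^*$. Take $C_2^*=0$ or $C_2^*=C_1^*$. For $f\in\mathcal F_j$,

$$d(f)\ge h_j/2,\qquad V(f)\le4h_j^2,\qquad e(f,f^*)=h_j^2.$$

Hence Assumptions A and B hold with $\alpha=2$ and the given $\beta$.

One bracket of width $3h_j$ covers $f^*$ and all $\mathcal F_i$ with $i\ge j$. Therefore $H(v/2,\mathcal F)\le N_{j-1}$ for $v\ge6h_j$. Take $n=N_j/4$, $\epsilon_m^2=h_j^\beta$ and $\lambda=h_j^\beta/2$. Since $N_{j-1}^{1/2}/h_j=o(n^{1/2})$, the printed condition holds for large $j$ with $(a_3,a_4,a_5)=(36,6,1)$. The theorem would then give an error $O(h_j^{2\beta})$ with probability tending to one.

However, by Markov's inequality, with probability at least $1-8h_j$ neither sample has more than a fraction $h_j/4$ of its points in $[0,h_j^2]$. Some member of $\mathcal F_j$ has the plus sign on every occupied cell. It improves both average losses of $f^*$ by more than $h_j/2$, which no member of $\mathcal F_i$ with $i>j$ can do. So for every $C\ne0$ the error of $\hat f_C$ is at least $h_j^2$, a contradiction.

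**Example 2** (variance at a common input). Let $X$ be uniform on $[-1,1]$. Let $\psi$ equal $1$ on $[-1,-\frac12)$, $-1$ on $[-\frac12,0)$, and $0$ elsewhere. For $h\in\{0,2^{-2},2^{-3},\dots\}$, let $f_h$ equal $-\frac12+h\psi$ on $[-1,0)$, $-1$ on $[0,h^4)$, and $1$ on $[h^4,1]$. These functions form $\mathcal F$, and

$$L(f_h)-L(f_0)=-h\psi+2\cdot1_{[0,h^4)},\qquad U(f_h)-U(f_0)=h\psi,\qquad e(f_h,f_0)=h^4/2.$$

Thus $f_C^*=f^*=f_0$ on $\mathcal C$. Take $C_1^*=C_2^*$. At a common input the terms in $\psi$ cancel, so Assumptions A and B would hold with $\alpha=\beta=1$. Since $H(v,\mathcal F)=O(\log(1/v))$, Assumption C holds with $\epsilon_m^2=2\lambda=n^{-5/6}$. The theorem would give an error $O(n^{-5/6})$ with probability tending to one.

With probability bounded away from zero, the labeled mean of $\psi$ exceeds $n^{-1/2}$ and its unlabeled mean is below $-n^{-1/2}$. For dyadic $h\asymp n^{-1/5}$, the labeled fraction in $[0,h^4)$ is $o_p(hn^{-1/2})$. So, with probability bounded away from zero, $f_h$ beats every $f_{h'}$ with $h'\le h/2$ on both losses. Every $\hat f_C$ with $C\ne0$ then has error at least $h^4/2\asymp n^{-4/5}$, a contradiction.

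## 4 Summary

The generalization bound for tuned TSVM follows from one Chernoff bound, one decreasing chain and one peeling. In the chaining, boundedness of the loss is needed only at the coarsest scale, because all later links are nonpositive. Since the argument uses only boundedness and the Lipschitz property of the losses, it also applies to other margin losses with these properties.

## Appendix A: Proof of Theorem 1

Work at $C=C^*$ and write $\delta=\delta_m$, so that $\lambda J_0\le\delta^2/2$. Put $\hat f=\hat f_{C/\Lambda}$ and $t_1=a_6r^{-1}(\delta^2)^{2-\gamma}$. We show that

$$P\big(d(\hat f)\ge\Lambda\delta^2\big)\le3.5e^{-t_1}. \tag{4}$$

This implies the theorem. Indeed, off the event in (4), Assumption A gives

$$|e(\hat f,f^*)|<a_1'\delta^{2\alpha}+|e(f_C^*,f^*)|.$$

The last term vanishes when $C_2=0$, and $\delta^2\ge\lambda J_0$.

**The process.** For $i\le m$ and real $z$, define

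$$g_i(z)=\begin{cases}m\lambda C_1\big(L(Y_if_C^*(X_i))-L^T(Y_iz)\big),&i\le n_l,\\[2pt] m\lambda C_2\big(U(f_C^*(X_i))-U(z)\big),&i>n_l.\end{cases}$$

Since $n\le2n_u$, each $g_i$ is $\kappa$-Lipschitz with $|g_i|\le b$. Let $G(f)=m^{-1}\sum_{i\le m}g_i(f(X_i))$ and $\nu(f)=G(f)-EG(f)$. By independence and the definition of $r$,

$$EG(f)=-d(f),\qquad\operatorname{Var}G(f)\le rV(f).$$

**Peeling.** Compare the cost (1), with parameter $C/\Lambda$, at $\hat f$ and $f_C^*$. Since $L^T\le L$, this gives $G(\hat f)\ge\Lambda\lambda(J(\hat f)-J_0)$. Hence

$$\nu(\hat f)\ge\Lambda(K-\delta^2/2),\qquad\text{where }K=d(\hat f)/\Lambda+\lambda J(\hat f).$$

On the event in (4) we have $K\ge\delta^2$. Thus $M/2\le K<M$ for some $M=2^s\delta^2$ with integer $s\ge1$, and so

$$\sup_{S_s}\nu\ge\Lambda M/4,\qquad S_s=\{f\in\mathcal F:\ d(f)\le\Lambda M,\ \lambda J(f)\le M\}. \tag{5}$$

Fix $s$ and put $R=\min(1,M)$. Since $\nu\le2b$, the event (5) is empty unless $M\le8b/\Lambda$, which we now assume.

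Define $k$ by $\delta^{2/\gamma}+\lambda(k/2-1)J_0=M$. Because $\delta^{2/\gamma}\le\delta^2\le M/2$, we have $k\ge2$ and $\lambda kJ_0\ge M$. Hence $S_s\subset\mathcal F(k)$. The number $R$ in (2) agrees with ours, both being $1$ if $\epsilon_m>1$.

Apply Lemma 1 below to $S_s$ with

$$\eta=a_4R,\qquad\sigma^2=a_3mrR^\gamma,\qquad\tau^2=a_2mr(\Lambda M)^\gamma,\qquad t=st_1.$$

Its variance condition holds by Assumption B. Also $\sigma^2\ge a_3R\ge4\eta^2$ by (3).

From $s\delta^2\le M$ and $\delta^2\le R$ we get $t\le a_6r^{-1}MR^{1-\gamma}$, that is, $\sigma^2t/m\le a_5^2MR$. Together with (2), this gives $D\le2a_5\sqrt{MR}$. Moreover, $\tau^2/\sigma^2\le a_2\Lambda M/(a_3R)$. So the right side of (6) is at most

$$\big(2\kappa a_4+16\kappa a_5+8\sqrt{a_2a_6\Lambda}+32ba_6\big)M<\Lambda M/4.$$

Therefore (5) has probability at most $q^s/(1-q^s)$, where $q=e^{-t_1}$. We may assume $q\le2/7$, as (4) is trivial otherwise. The sum over $s\ge1$ is then at most $q/(1-q)^2\le3.5q$, which proves (4). ∎

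**Lemma 1.** *Let $(X_i,g_i)_{i\le m}$ be independent pairs, where $X_i$ is distributed as $X$ and $g_i:\mathbb R\to[-b,b]$ is $\kappa$-Lipschitz. Define $G$ and $\nu$ as above, and suppose $\operatorname{Var}G(f)\le\tau^2/m$ for all $f\in S$. For $t>0$ and $\sigma\ge2\eta>0$, suppose that*

$$D=m^{-1/2}\Big(\int_\eta^\sigma H^{1/2}(v/2,S)\,dv+\sigma\sqrt t\Big)$$

*is finite. Then, with probability at least $1-(e^t-1)^{-1}$,*

$$\sup_S\nu\le2\kappa\eta+8\kappa D+4\tau D/\sigma+8bD^2/\sigma^2. \tag{6}$$

**Proof.** *A tail bound.* Let $\xi_i\le c$ be independent, with $c\ge0$ and $\sum E\xi_i^2\le Q$, where $Q>0$. Since $e^y\le1+y+y^2$ for $y\le1$, we have $E\exp(\theta\sum(\xi_i-E\xi_i))\le e^{\theta^2Q}$ whenever $\theta>0$ and $\theta c\le1$. For $x>0$, Markov's inequality with $1/\theta=\sqrt{Q/x}+c$ yields

$$P\Big(\sum(\xi_i-E\xi_i)>2\sqrt{Qx}+cx\Big)\le e^{-x}. \tag{7}$$

*A decreasing chain.* Put $v_j=2^{-j-1}\sigma$, and let $N\ge0$ be the last index with $v_N\ge\eta$. For $0\le j\le N$, cover $S$ by $e^{H_j}$ brackets of width at most $v_j$, where $H_j=H(v_j,S)$. For each $f\in S$, choose one bracket containing it at every level. Let $I_j(x)$ be the intersection at $x$ of its brackets of levels $0,\dots,j$, and set

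$$G_j=\frac1m\sum_{i\le m}\ \max_{z\in I_j(X_i)}g_i(z),\qquad\nu_j=G_j-EG_j.$$

Then $G_0\ge G_1\ge\dots\ge G_N\ge G(f)$, term by term. The $i$th term of $G_j-G(f)$ is at most $\kappa/m$ times the length of $I_j(X_i)$, so its $L_2$ norm is at most $\kappa v_j/m$. In particular $EG_N-EG(f)\le\kappa v_N\le2\kappa\eta$, and

$$\nu(f)\le2\kappa\eta+\nu_0+\sum_{j=1}^N(\nu_j-\nu_{j-1}). \tag{8}$$

Put $x_j=\sum_{l=0}^j(H_l+t)$. The standard deviation of $G_0$ is at most $(\tau+\kappa v_0)/\sqrt m$, and its centered terms are at most $2b/m$. By (7), outside an event of probability at most $e^{-x_0}$,

$$\nu_0\le2(\tau+\kappa v_0)\sqrt{x_0/m}+2bx_0/m. \tag{9}$$

For $j\ge1$, the terms of $G_j-G_{j-1}$ are **nonpositive**. So (7) applies with $c=0$ and $Q=\kappa^2v_{j-1}^2/m$. Outside an event of probability at most $e^{-x_j}$,

$$\nu_j-\nu_{j-1}\le4\kappa v_j\sqrt{x_j/m}. \tag{10}$$

*Summation.* The inequality at level $j$ depends on $f$ only through its first $j+1$ brackets, for which there are at most $e^{H_0+\dots+H_j}$ choices. Hence (9) and (10) hold for all $f$ and $j$, outside an event of probability at most $\sum_{j\ge0}e^{-(j+1)t}=(e^t-1)^{-1}$.

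The intervals $(v_l,2v_l]$, $0\le l\le N$, are disjoint subsets of $[\eta,\sigma]$, and $H(v/2,S)\ge H_l$ on the $l$th one. Therefore $\sum_lv_l\sqrt{H_l+t}\le\sqrt m\,D$. It follows that $\sqrt{x_0/m}\le2D/\sigma$ and

$$\sum_{j=0}^Nv_j\sqrt{x_j}\le\sum_{l=0}^N\sqrt{H_l+t}\,\sum_{j\ge l}v_j\le2\sqrt m\,D.$$

Substituting (9) and (10) into (8) now gives (6). ∎
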